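# The Critical Scaling for Compressed SGD with Armijo Step-Size Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed SGD with Armijo Step-Size Search and Scaling (CSGD-ASSS) multiplies the Armijo step by a factor $a$ and then applies $top_k$ compression with memory. Its convergence theory requires $a$ to be proportional to the compression ratio $k/d$. Without scaling, it has been seen to diverge on Gaussian linear regression. We ask where the boundary between convergence and divergence lies on that problem. For fresh samples, batch size $b$ and large dimension $d$, we determine the almost sure exponential rate to first order in $b/k$, including the constant. With Armijo parameter $\sigma$, the critical scaling is $\frac{1}{1-\sigma}\big(1-\frac{b}{3k}+o(\frac bk)\big)$. For small $\sigma$, the unscaled method therefore passes from divergence to convergence at about $b/(3\sigma)$ coordinates per iteration, however small $k/d$ is. Random sparsification needs six times as many coordinates. With $N$ workers, the cost of compression is that of a single worker that holds all $Nb$ samples and sends only $k$ coordinates.

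## I. Introduction

Consider interpolated linear regression with Gaussian features:
$$
\min_{x\in\mathbb R^d}\ E\,\langle \mathbf a,x-x^*\rangle^2,\qquad \mathbf a\sim\mathcal N(0,I_d). \tag{1}
$$
We study SGD on (1) when the step-size is found by a line search and only $k$ coordinates of each update are transmitted.

Subramaniam, Magesh and Veeravalli [1] combined stochastic Armijo search [2] with $top_k$ compression and memory feedback [3], [4]. Their algorithm, CSGD-ASSS, scales the Armijo step by a factor $a$. They prove convergence on convex interpolating problems for $a<\sigma\gamma/(2-\gamma)$, where $\gamma=k/d$, while their experiments succeed with the much larger value $a=3\sigma$. As evidence that scaling is necessary, they show the unscaled method diverging on a finite sample from (1) at $\gamma=1\%$. This raises the question of how much scaling (1) actually needs, and when it needs none.

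Existing analyses do not locate this boundary. For constant step-sizes, Stich and Karimireddy [5] show that the costs of compression and of multiplicative noise add. On (1), their bound already implies that $k$ of order $b$ preserves the uncompressed rate up to a constant factor. It gives neither the threshold nor divergence. Tight worst-case rates over all contractive compressors are known for one worker [6] and for several [7]. Such results cannot distinguish $top_k$ from random sparsification, since the two have the same contraction constant. Better bounds for $top_k$ have been obtained by assuming a bell-shaped input [8] or rare features [9]. Exact high-dimensional step-size thresholds are known for uncompressed SGD (see, e.g., [10]).

Our analysis uses ideas from control and probability. In high dimension, each memory coordinate is reset when it reaches a common threshold. Åström and Bernhardsson [11] found the triangular stationary law of a Brownian motion reset at a fixed threshold. Carinci et al. [12] proved a hydrodynamic limit for random walks in which the extreme particle is removed and new particles enter at the origin. Here the threshold, the drifts and the noise level are all coupled to the optimization error. We handle the threshold with barrier arguments from the inverse first-passage problem [13], [14].

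### Our Contributions

1. We determine the almost sure exponential rate of CSGD-ASSS on (1) in high dimension, including the exact first-order effect of compression. The result holds for every initial point and any fixed number of workers.

2. We locate the critical scaling, proving convergence below it and divergence above it. For one worker, the unscaled method changes behavior at $k\approx b/(3\sigma)$.

3. We show that, to this order, $top_k$ performs exactly like random sparsification with $6k$ coordinates. No assumption is made on the distribution of the memory.

The results concern fresh samples, large $k/b$ and sufficiently large $d$, and they do not cover a warm-started search. They do not certify the particular finite experiment in [1].

## II. Preliminaries and Notation

### A. Notation

There are $N\ge1$ workers, indexed by a superscript $i$. A bar denotes an average over workers. The Euclidean norm is $\|\cdot\|$, and $|w|_p=(\frac1d\sum_j|w_j|^p)^{1/p}$. We write $\|X\|_p=(E|X|^p)^{1/p}$ for a random scalar and $\|w\|_p=(E|w|_p^p)^{1/p}$ for a random vector. Expectation given the past before iteration $t$ is $E_t$. Define
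$$
\theta=\frac{2a(1-\sigma)}N,\qquad r=\theta(2-\theta),\qquad \kappa=\frac{k}{Nb},\qquad \epsilon=\kappa^{-1/2},\qquad \Delta=\frac{Nb}{d}.
$$
Thus $\gamma=\kappa\Delta$, and $t\Delta$ is the number of samples used per dimension.

### B. Armijo Step-Size Search

A batch is a $b\times d$ matrix $A$ with independent $\mathcal N(0,1)$ entries. Its loss is $f_A(x)=\frac1b\|A(x-x^*)\|^2$. For $\sigma\in(0,1)$, the largest $\alpha$ satisfying
$$
f_A(x-\alpha\nabla f_A(x))\le f_A(x)-\sigma\alpha\|\nabla f_A(x)\|^2
$$
is
$$
\alpha=(1-\sigma)\,b\,\frac{\|\nabla f_A(x)\|^2}{\|A\nabla f_A(x)\|^2}. \tag{2}
$$
We use this step-size. Backtracking is covered by Remark 1.

### C. Compression Operators

The operator $top_k$ keeps the $k$ entries of largest magnitude, breaking ties by index. The operator $rand_k$ keeps a fresh, uniformly random set of $k$ entries. Both set the other entries to zero.

### D. Definitions

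The following process describes a typical coordinate when $d$ is large.

**Definition 1 (Threshold system).** Let $R_s>0$ be continuous and let $B^1_s,\dots,B^N_s\in[0,\infty]$ be lower semicontinuous, all deterministic on a bounded time interval. Let $W^1,\dots,W^N$ be independent Brownian motions, independent of initial values $Z_0,M^1_0,\dots,M_0^N\in L^8$. Right-continuous processes $Z,M^1,\dots,M^N$ adapted to these data form a *threshold system* if the following hold.

- **(T1)** Between resets, $Z$ is constant and $dM^i=\theta Z\,ds+\theta\sqrt N R\,dW^i$. At a reset of worker $i$, the amount $M^i/N$ is subtracted from $Z$, and $M^i$ is set to zero.
- **(T2)** Worker $i$ resets at the first time after its previous reset, or after time $0$, at which $|M^i|\ge B^i$. Almost surely, the resets occur at finitely many distinct positive times, and $|M^i_{s-}|=B^i_s$ at each reset of worker $i$.
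- **(T3)** Each worker makes on average $\kappa|J|$ resets in every interval $J$, and $EZ_s^2=R_s^2$.

## III. The Exact Rate of Compressed SGD

### A. The Algorithm

We use the distributed algorithm of [1], which reduces to CSGD-ASSS when $N=1$. Start from any $x_0\ne x^*$ with $m_0^i=0$. At iteration $t$, worker $i$ draws a fresh batch $A^i_t$ and computes $\alpha_t^i$ from (2). The updates are
$$
\begin{aligned}
u_t^i&=a\alpha_t^i\nabla f_{A_t^i}(x_t), & g_t^i&=top_k(m_t^i+u_t^i),\\
m_{t+1}^i&=m_t^i+u_t^i-g_t^i, & x_{t+1}&=x_t-\bar g_t .
\end{aligned}
$$
Let $z_t=x_t-x^*$. As in [4], the perturbed error $\hat z_t=z_t-\bar m_t$ satisfies $\hat z_{t+1}=\hat z_t-\bar u_t$. Put $R_t=|z_t|_2$ and $h_t=|\hat z_t|_2$.

### B. Main Results

Without compression, $\|z_t\|^2$ behaves like $e^{-rt\Delta}$ for large $d$. This is the classical rate of the normalized LMS filter [15]. Our first result gives the correction due to $top_k$.

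**Theorem 1 (CSGD-ASSS rate).** *Fix $N$ and $\frac12<\theta_1<\theta_2$. There are constants $\kappa_0$ and $C$, depending only on $N,\theta_1,\theta_2$, with the following property. Let $a,\sigma,k,b$ satisfy $\theta\in[\theta_1,\theta_2]$ and $\kappa\ge\kappa_0$, and define*
$$
\Lambda=r-\frac{2\theta^2-r^2}{6\kappa}. \tag{3}
$$
*Then for all sufficiently large $d$ and every $x_0\ne x^*$, almost surely,*
$$
\Big|\limsup_{t\to\infty}\frac{1}{t\Delta}\log\|x_t-x^*\|^2+\Lambda\Big|\le C\kappa^{-49/48}.
$$
*Every limit point of $\frac1{t\Delta}\log\|\hat z_t\|^2$ is also within $C\kappa^{-49/48}$ of $-\Lambda$.*

**Theorem 2 (Random sparsification).** *For $N=1$ and $rand_k$ in place of $top_k$, Theorem 1 holds with $6\kappa$ replaced by $\kappa$ in (3).*

The proof of Theorem 1 rests on two properties of threshold systems. First, the threshold settles near a level at which the memory has a triangular law, whose second moment supplies the factor $1/6$. Second, selection by magnitude cannot see the sign of a pending memory entry. A reflection then expresses the correlation between memory and error through their magnitudes. The proofs are in the Appendix.

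**Remark 1.** Suppose the search backtracks over the values $\alpha_*\rho^j/d$, $j\ge0$, and that $(1-\sigma)b$ is not of the form $\alpha_*\rho^j$. Let $\alpha_\circ$ be the largest $\alpha_*\rho^j$ below $(1-\sigma)b$. The search returns $\alpha_\circ/d$ with probability tending to one. Lemma 4 below, and hence both theorems, then hold with $\theta=2a\alpha_\circ/(Nb)$.

## IV. When Scaling Is Necessary

### A. The Critical Scaling

**Corollary 3.** *Fix $N$ and $\delta\in(0,1)$. There is $\kappa_1$ such that, if $\kappa\ge\kappa_1$ and $0<\theta\le3$, then for all sufficiently large $d$ and every $x_0\ne x^*$, almost surely,*
$$
\begin{aligned}
x_t\to x^* \quad&\text{if}\quad a\le\frac N{1-\sigma}\Big(1-(1+\delta)\frac{Nb}{3k}\Big),\\
\limsup_t\|x_t\|=\infty\quad&\text{if}\quad a\ge\frac N{1-\sigma}\Big(1-(1-\delta)\frac{Nb}{3k}\Big).
\end{aligned}
$$

Take $N=1$, $a=1$ and $k/b\ge\kappa_1$. The unscaled method converges if $k\ge(1+\delta)\frac b{3\sigma}$ and diverges if $k\le(1-\delta)\frac b{3\sigma}$. The uncompressed method converges for every $\sigma$. Compression can therefore cause divergence on (1), as the experiment in [1] suggests. The deciding quantity is the number of coordinates sent per sample, even as $k/d\to0$. By Theorem 2, the corresponding boundary for $rand_k$ is $k\approx2b/\sigma$.

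### B. The Cost of Compression

The best uncompressed exponent is $1$, attained at $\theta=1$. There, (3) gives $\Lambda=1-\frac1{6\kappa}$.

For $\frac12<\theta<2-\sqrt2$ and large $\kappa$, the correction is favorable: the compressed method is faster than the uncompressed one with the same scaling. The choice $\sigma=0.1$, $a=3\sigma$ of [1] gives $\theta=0.54$ for one worker, which lies in this range.

Finally, (3) depends on the communication budget only through $k/(Nb)$. To this order, $N$ workers sending $Nk$ coordinates in total match one worker with batch size $Nb$ and scaling $a/N$ that sends $k$.

## V. Conclusion

We have located the boundary between convergence and divergence of CSGD-ASSS on high-dimensional Gaussian regression, to first order in the number of samples per transmitted coordinate. The same analysis separates $top_k$ from $rand_k$ by an exact factor of six. The boundary for small $k/b$ remains open, as do the cases of correlated features and repeated passes over a finite sample.

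---

# Appendix

## VI. Mathematical Preliminaries

Let $p\ge8$ be an even integer, to be chosen as an absolute constant. Constants $C$ depend only on $N,\theta_1,\theta_2,p$, and $\kappa$ is assumed larger than such a constant. The notation $o(\cdot)$ refers to $d\to\infty$ with all other parameters fixed.

**Lemma 4.** *We have $u_t^i=\mu\Delta z_t+\zeta_t^i$, where $\mu\to\theta$ is deterministic and $E_t\zeta_t^i=0$. For large $d$ and every unit vector $v$,*
$$
E_t|\langle v,\zeta_t^i\rangle|^p\le(C\sqrt\Delta R_t)^p. \tag{4}
$$
*Moreover,*
$$
u_t^i=\theta\Delta z_t+\theta R_t\sqrt{N\Delta/b}\;\chi_t^i\,\xi_t^i+e_t^i . \tag{5}
$$
*Here $(\chi_t^i)^2\sim\chi_b^2$ and $\xi_t^i\sim\mathcal N(0,I_d)$ are independent of each other, of the past and of the other workers. The remainder satisfies $|E_te_t^i|_2=o(\Delta)R_t$ and $E_t|e_t^i|_2^2=o(\Delta)R_t^2$.*

*Proof.* Drop the indices. The case $z=0$ is trivial. Otherwise let $z^\circ=z/\|z\|$, let $P$ be the projection onto $z^\perp$, and put $\chi=\|Az^\circ\|$. Given $Az^\circ$, the vector $(AP)^\top Az^\circ/\chi$ is standard Gaussian in $z^\perp$. Write it as $P\xi$, adding an independent component along $z^\circ$. By (2),
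$$
u=\frac{N\Theta}{d}A^\top Az=\frac{N\Theta}d\big(\chi^2z+\chi\|z\|P\xi\big),\qquad \Theta=\theta d\,\frac{\|A^\top Az^\circ\|^2}{\|AA^\top Az^\circ\|^2}.
$$
The ratio $\Theta/\theta$ lies between the extreme eigenvalues of $d(AA^\top)^{-1}$. This matrix tends to $I_b$ in probability, and its diagonal entries have the law of $d/\chi^2_{d-b+1}$. Hence $\Theta\to\theta$ in every $L^q$, $q<\infty$.

The law of $(\Theta,\chi)$ does not depend on $z$. Replacing $AP$ by $-AP$ preserves $(\Theta,\chi)$ and negates $P\xi$. Thus $E_tu=\mu\Delta z$ with $\mu=E[\Theta\chi^2]/b\to\theta$.

For large $d$, both $\Theta\chi^2-E[\Theta\chi^2]$ and $\Theta\chi\langle v,P\xi\rangle$ have $L^p$ norm at most $C\sqrt b$. This gives (4). Finally, $e$ is the sum of $\frac Nd(\Theta-\theta)\chi\|z\|\xi$ and a multiple of $z$ whose coefficient is $O(1/d)$ in $L^2$. Its mean is $(\mu-\theta)\Delta z$. ∎

**Lemma 5.** *If $X,\zeta$ take values in a Euclidean space and $E[\zeta\mid X]=0$, then*
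$$
(E\|X+\zeta\|^p)^{2/p}\le(E\|X\|^p)^{2/p}+C(E\|\zeta\|^p)^{2/p}.
$$

*Proof.* This is standard. Taylor's formula gives $E\|X+\zeta\|^p\le E\|X\|^p+CE[\|X\|^{p-2}\|\zeta\|^2+\|\zeta\|^p]$. Apply Hölder's inequality and the binomial theorem. ∎

## VII. Proofs of the Main Results

We divide time into blocks of $T=\lfloor S/\Delta\rfloor$ iterations. A block may start from any state with $h_0>0$, including one with nonzero memories. Define
$$
D_t=|\hat z_t|_p+\epsilon^{-1}\max_i|m_t^i|_p,\qquad Q_t=D_t/h_t\ge1 .
$$
The first lemma shows that $Q_t$ is usually moderate. The second gives the progress over a block that starts with moderate $Q_0$.

**Lemma 6.** *There is a constant $S\ge2$ such that, for large $d$, every initial state and all $t\le T$,*
$$
\|\hat z_t\|_p+\epsilon^{-1}\|m_t^i\|_p\le CD_0,\qquad \|h_0/h_t\|_p\le C,\qquad \|Q_T\|_{p/2}\le\tfrac12Q_0+C .
$$

*Proof.* Put $\mathsf x_t=\|\hat z_t\|_p^2$, $\mathsf y_t=\max_i\|m_t^i\|_p^2$ and $\mathsf h_t=\|h_t\|_p^2\le\mathsf x_t$. Fix $\theta'\in(\frac12,\theta_1)$. We have $\|R_t\|_p^2\le2\mathsf h_t+2\mathsf y_t$ and
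$$
\hat z_{t+1}=(1-\mu\Delta)\hat z_t-\mu\Delta\bar m_t-\bar\zeta_t,\qquad \|m_{t+1}^i\|_p^p\le(1-\kappa\Delta)\|m_t^i+u_t^i\|_p^p. \tag{6}
$$
Apply (4) and Lemma 5, to a uniformly random coordinate for $\mathsf x,\mathsf y$ and to the whole vector for $\mathsf h$. With Young's inequality, for large $\kappa$ and $d$,
$$
\begin{aligned}
\mathsf x_{t+1}&\le(1-2\theta'\Delta)\mathsf x_t+C\Delta(\mathsf h_t+\mathsf y_t),\\
\mathsf h_{t+1}&\le\mathsf h_t+C\Delta(\mathsf h_t+\mathsf y_t),\\
\mathsf y_{t+1}&\le(1-\kappa\Delta/p)\mathsf y_t+C\Delta\mathsf x_t .
\end{aligned}
$$
Let $C_S$ denote constants that also depend on $S$. Gronwall's inequality gives $\mathsf x_t\le C_SD_0^2$. The third, second and first recursions then give, in turn,
$$
\mathsf y_t\le C_S\epsilon^2D_0^2,\qquad \mathsf h_t\le C_S(h_0^2+\epsilon^2D_0^2),\qquad \mathsf x_t\le e^{-2\theta't\Delta}D_0^2+C_S(h_0^2+\epsilon^2D_0^2).
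$$
Use the third recursion once more over the last $\lceil1/\Delta\rceil$ iterations, with $e^{-\kappa/p}\le p\epsilon^2$. This yields
$$
\|D_T\|_p\le(Ce^{-\theta'S}+C_S\epsilon)D_0+C_Sh_0 .
$$

Next, $\bar u_t$ lies in the span of $Nb$ fresh Gaussian vectors, so $\|\hat z_{t+1}\|$ is at least the distance from $\hat z_t$ to that span. Hence $h_{t+1}^2\ge\mathsf B_th_t^2$, where the $\mathsf B_t$ are independent $\mathrm{Beta}(\frac{d-Nb}2,\frac{Nb}2)$ variables. Since
$$
E\mathsf B_t^{-p/2}=\prod_{l=1}^{p/2}\frac{d-2l}{d-Nb-2l}=1+\frac p2\Delta+o(\Delta),
$$
we get $\|h_0/h_t\|_p\le2e^{S/2}$. By Hölder's inequality,
$$
\|Q_T\|_{p/2}\le2e^{S/2}\big[(Ce^{-\theta'S}+C_S\epsilon)Q_0+C_S\big].
$$
Choose $S$ large, using $\theta'>\frac12$, and then take $\kappa$ large. ∎

The value of $S$ is now fixed. Since $|\log y|\le y+1/y$, Lemma 6 also gives
$$
\|\log(h_T^2/h_0^2)\|_2\le CQ_0. \tag{7}
$$

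**Lemma 7.** *There is an absolute constant $C_0\ge1$, independent of $p$, with the following property. Let $1\le K\le\epsilon^{-1/4}$. For all sufficiently large $d$, every initial state with $Q_0\le K$ satisfies*
$$
\big|E\log(h_T^2/h_0^2)+\Lambda S\big|\le CK^{C_0}\epsilon^{25/12}.
$$

Lemma 7 is proved in Sections VIII and IX. We write $O^*(y)$ for a quantity bounded in magnitude by $Cy$ times an absolute power of $K$.

### A. Proof of Theorem 1

Take $K=\epsilon^{-1/(24C_0)}$, and choose $p$ with $p/4-1\ge72C_0$. Then $K^{1-p/4}\le\epsilon^3$. By Lemma 6 and convexity,
$$
E_{nT}\,Q_{(n+1)T}^q\le\tfrac12Q_{nT}^q+C\qquad\text{for } q\in\{p/4,\,p/2\}.
$$
The case $q=p/2$ gives $\sup_nEQ_{nT}^{p/2}<\infty$. The case $q=p/4$, with the strong law for $L^2$-bounded martingale differences, then gives
$$
\limsup_n\frac1n\sum_{l<n}Q_{lT}^{p/4}\le C\quad\text{a.s.} \tag{8}
$$

Let $\ell_n=\log(h_{(n+1)T}^2/h_{nT}^2)$. By (7) and the same strong law, the averages of $\ell_n-E_{nT}\ell_n$ tend to zero. Use Lemma 7 when $Q_{nT}\le K$ and (7) otherwise:
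$$
|E_{nT}\ell_n+\Lambda S|\le C\epsilon^{49/24}+CK^{1-p/4}Q_{nT}^{p/4}.
$$
With (8), this shows that $\limsup_n|\frac1n\log h_{nT}^2+\Lambda S|\le C\kappa^{-49/48}$.

For fixed $d$, the maxima of $(h_t+R_t)/h_{nT}$ and $h_{nT}/h_t$ over block $n$ have expectations bounded in $n$, by Lemma 6. By the Borel–Cantelli lemma their logarithms, divided by $n$, tend to zero. Since $T\Delta\to S$ as $d\to\infty$, the claim for $\hat z_t$ and the upper bound for $z_t$ follow.

For the lower bound, (8) implies that $Q_{nT}\le K$ infinitely often. At those times $R_{nT}\ge(1-K\epsilon)h_{nT}\ge h_{nT}/2$. ∎

### B. Proof of Theorem 2

Lemma 6 uses the compressor only through (6), which also holds for $rand_k$. It remains to prove the analogue of Lemma 7. By homogeneity, take $h_0=1$.

Consider $P_t=R_t^2$, $c_t=\langle z_t,m_t\rangle/d$ and $q_t=|m_t|_2^2$. Each coordinate is selected with probability $\kappa\Delta$. By Lemma 4, their expected increments equal $\Delta$ times the right-hand sides of
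$$
P'=\kappa(q-2c),\qquad c'=\theta P-\kappa c,\qquad q'=\theta^2P+2\theta c-\kappa q,
$$
up to $o(\Delta)(P_t+q_t)$. By (4) and Lemma 6, the increments have second moments $O(\Delta^2)$ as $d\to\infty$. Doob's and Gronwall's inequalities show that the triple follows this system in probability on $[0,S]$, uniformly over states with $Q_0\le K$.

For any limiting solution, Lemma 6 gives $P\le CK^2$ and $q\le CK^2\epsilon^2$, so $|c|\le CK^2\epsilon$. The function $H=P-2c+q$ satisfies
$$
H'=-rH+2(\theta-r)c+rq. \tag{9}
$$
Thus $H$ and $P$ equal $e^{-rs}+O(K^2\epsilon)$. Solving the equations for $c$ and $q$ gives
$$
c_s=\theta\epsilon^2e^{-rs}+O^*(\epsilon^3+\epsilon e^{-\kappa s}),\qquad q_s=\theta^2\epsilon^2e^{-rs}+O^*(\epsilon^3+\epsilon^2e^{-\kappa s}).
$$
Since $2(\theta-r)\theta+r\theta^2=2\theta^2-r^2$, equation (9) yields $\log H_S=-rS+(2\theta^2-r^2)\epsilon^2S+O^*(\epsilon^3)$. The bound (7) transfers this to expectations. ∎

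### C. Proof of Corollary 3

For large $\kappa$, the function
$$
\frac\Lambda\theta=2-\theta-\frac{\theta\,(2-(2-\theta)^2)}{6\kappa}
$$
is decreasing on $[1,3]$. At $\theta=2-\frac{2(1\pm\delta)}{3\kappa}$ it equals $\pm\frac{2\delta}{3\kappa}+O(\kappa^{-2})$. Theorem 1 therefore settles $\theta\in[1,3]$.

For $\theta\le1$, let $\mathsf m_t^2=\frac1N\sum_i|m_t^i|_2^2$ and $\mathcal V_t=h_t^2+\mathsf m_t^2/(4N)$. By (5), $E_t|u_t^i|_2^2=(N\theta^2+o(1))\Delta R_t^2$ and $E_t|\bar u_t|_2^2=(\theta^2+o(1))\Delta R_t^2$. Hence, for large $d$ and $\kappa\ge36N$,
$$
E_t\mathcal V_{t+1}-\mathcal V_t\le\Delta\Big(-\frac\theta2R_t^2+3\theta R_t\mathsf m_t-\frac\kappa{4N}\mathsf m_t^2\Big)\le-\frac{\theta\Delta}4R_t^2 .
$$
So $\sum_tR_t^2<\infty$ almost surely. ∎

## VIII. Analysis of Threshold Systems

For a threshold system, put
$$
\hat Z=Z-\bar M,\qquad H=E\hat Z^2,\qquad c=E[Z\bar M],\qquad q=E\bar M^2 .
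$$
Throughout this section we assume
$$
H_0=1,\qquad\|\hat Z_0\|_8\le K,\qquad\|M_0^i\|_8\le K\epsilon,\qquad1\le K\le\epsilon^{-1/4}. \tag{10}
$$
The process $\hat Z$ is continuous, and $d\hat Z=-\theta Z\,ds-\theta RN^{-1/2}\sum_idW^i$. Therefore $H'=-rR^2+2\theta c$. Since $R^2=H+2c-q$, identity (9) holds here as well.

Introduce the normalized quantities
$$
X=e^{rs/2}\hat Z,\qquad Y^i=\frac{e^{rs/2}M^i}{\theta\sqrt N\epsilon},\qquad\beta^i=\frac{e^{rs/2}B^i}{\theta\sqrt N\epsilon},\qquad\lambda=e^{rs/2}R .
$$
We omit $i$ when it is fixed. By (T2), $|Y_s|\le\beta_s$ for $s>0$. Between resets,
$$
dY=\epsilon^{-1}(\lambda\,dW+G\,ds),\qquad G=e^{rs/2}Z/\sqrt N+\epsilon rY/2 .
$$
Let $\psi$ be an even polynomial of degree at most $8$, or an even smooth function with bounded derivatives. Itô's formula and (T2)–(T3) give, in integrated form,
$$
\epsilon^2\frac d{ds}E\psi(Y)=\frac{\lambda^2}2E\psi''(Y)+\epsilon E[G\psi'(Y)]-\psi(\beta)+\psi(0). \tag{11}
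$$

**Lemma 8.** *Consider a threshold system on $[0,S']$ with $S'\le S$. Then $X,Y,Z,G$ have $L^8$ norms at most $CK$, and $H$ and $R^2$ equal $e^{-rs}+O(K^2\epsilon)$. In particular, $R\ge1/C$ and $\lambda=1+O^*(\epsilon)$.*

*Proof.* Let $U_s^i=M_0^i+\theta\int_0^sZ\,du+\theta\sqrt N\int_0^sR\,dW^i$. The total amount sent by worker $i$ is the value of $U^i$ at its last reset. Hence $|Z_s|\le|Z_0|+\max_i\sup_{u\le s}|U_u^i|$. Since $R_s\le\|Z_s\|_8$, the Burkholder–Davis–Gundy and Gronwall inequalities bound the suprema of $|Z|$ and $|U^i|$ by $CK$ in $L^8$. The same then holds for $X$.

Apply (11) with $\psi(y)=y^8$, and use $\beta^8\ge EY^8$. With $\mathsf y=EY^8$,
$$
\epsilon^2\mathsf y'\le CK^2\mathsf y^{3/4}+CK\epsilon\,\mathsf y^{7/8}-(1-C\epsilon^2)\mathsf y .
$$
Thus $\|Y\|_8\le CK$, and the bound on $G$ follows. Consequently $|c|+q\le CK^2\epsilon$, and (9) gives the remaining claims. ∎

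The next two lemmas concern systems on $[0,S]$. Integrals without limits are over this interval.

**Lemma 9 (Size of the memory).** *Both $\int EY^2\,ds$ and $\int E[X^2Y^2]\,ds$ equal $S/6+O^*(\epsilon^{1/12})$.*

*Proof.* We first show that $\beta$ is close to $1$ on average. Let $\pi_s$ be the law of $Y_s$ multiplied by an independent random sign. Let $\pi_*$ have the triangular density $(1-|y|)_+$, and put $\nu_s=\pi_s-\pi_*$.

Let $F(y)=E|y+\epsilon\xi|$ with $\xi\sim\mathcal N(0,1)$. Then $|F'|\le1$ and $0\le F(y)-|y|\le\epsilon$. Also $F''$ is twice a Gaussian density, so it is a positive definite function. Define a smoothed energy distance by
$$
\phi_s=-F*\nu_s,\qquad\mathcal D_s=\frac12\int_{\mathbb R}\phi_s\,d\nu_s=O^*(1).
$$
The function $\phi_s$ is even, and $|\phi_s'|\le2$. Apply Itô's formula as in (11) to two independent copies of $Y$, which almost surely never reset together:
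$$
\epsilon^2\mathcal D'=\frac{\lambda^2}2\int_{\mathbb R}\phi''\,d\pi_s-\phi(\beta)+\phi(0)+O^*(\epsilon).
$$
Positive definiteness gives $\int_{\mathbb R}\phi''d\nu_s\le0$. Integration by parts gives $\int_{\mathbb R}\phi''d\pi_*=2(\phi(1)-\phi(0))$. Hence
$$
\epsilon^2\mathcal D'\le\phi(1)-\phi(\beta)+O^*(\epsilon).
$$
For $y\ge0$, symmetry gives $\int_{\mathbb R}|y-v|\,d\pi_s(v)=y+E(|Y_s|-y)_+$. Therefore
$$
\phi(y)=\tfrac13(1-y)_+^3-E(|Y|-y)_++O(\epsilon).
$$
Since $|Y|\le\beta$, we obtain $\epsilon^2\mathcal D'\le-\frac13(1-\beta)_+^3+O^*(\epsilon)$. Thus $\int(1-\beta)_+^3ds=O^*(\epsilon)$.

Taking $\psi=y^2$ and $\psi=y^6$ in (11) gives $\int(\beta^2-1)\,ds=O^*(\epsilon)$ and $\int\beta^6ds=O^*(1)$. Now $|\beta^2-1|\le\beta^2-1+4(1-\beta)_+$, so $\int|\beta^2-1|\,ds=O^*(\epsilon^{1/3})$. By the Cauchy–Schwarz inequality,
$$
\int|\beta^4-\beta^2|\,ds=O^*(\epsilon^{1/6}). \tag{12}
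$$

Take $\psi(y)=y^4-y^2$, so that $\psi''/2=6y^2-1$. Then (11) and (12) prove the first claim.

For the second claim, apply Itô's formula to $\omega(X)\psi(Y)$, where $\omega(x)=x^2/(1+\delta x^2)$ and $\delta=\epsilon^{1/12}$. We have
$$
0\le\omega\le1/\delta,\qquad|\omega'|\le2|x|,\qquad|\omega''|\le C,\qquad0\le x^2-\omega\le\delta x^4.
$$
After multiplication by $\epsilon^2$, the terms containing $\omega'$, $\omega''$ or $G$ are $O^*(\epsilon)$ by Lemma 8. The resets contribute at most $\delta^{-1}\int|\psi(\beta)|\,ds$. Hence
$$
\int E[X^2(6Y^2-1)]\,ds=O^*(\epsilon^{1/6}/\delta+\delta)=O^*(\epsilon^{1/12}).
$$
Finally, $EX^2=1+O^*(\epsilon)$. ∎

**Lemma 10 (Sign of the memory).** *For $s\ge\epsilon^{3/2}$ and $i'\ne i$,*
$$
e^{rs/2}E[Z_sY_s^i]=\frac{\epsilon}{\sqrt N}E[X_s^2(Y_s^i)^2]+O^*(\epsilon^{3/2}),\qquad E[Y_s^{i'}Y_s^i]=O^*(\epsilon).
$$

*Proof.* We use the following conditioning twice. Given a stopping time, suppress all later resets of worker $i$. Rules (T1)–(T2) then generate paths of $Z$ and of the $M^{i'}$ that depend only on the past and on the other Brownian motions. These paths agree with the true ones until the next true reset of worker $i$. If the recursion breaks down later, freeze them. Given the past and the other Brownian motions, the continuation of $M^i$ is Gaussian with independent increments, drift $\theta Z$ and variance rate $N\theta^2R^2$.

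*Step 1: the last reset is recent.* Let $\mathcal E$ be the event that worker $i$ resets in $J=[s-\epsilon^{3/2},s]$. By (11) with $\psi=y^2$, every interval of length $\epsilon^2$ contains a time at which $B^i\le L\epsilon$, where $1\le L=O^*(1)$. Choose such deterministic times in $J$, with gaps between $L'\epsilon^2$ and $(L'+1)\epsilon^2$, where $L'=CL^2$.

To cross a gap without a reset, $M^i$ must end in $[-L\epsilon,L\epsilon]$. Its conditional variance is at least a constant times $L'\epsilon^2$. If the constant in $L'$ is large enough, this has conditional probability at most $\frac12$. Thus
$$
\Pr(\mathcal E^c)\le2^{\,2-\epsilon^{-1/2}/(L'+1)}=O^*(\epsilon^4).
$$

*Step 2: reflection.* Let $\tau$ be the $n$th reset of worker $i$, and condition as above on the event $\tau\in J$. The continuation of $M^i$ starts at zero. By the Cameron–Martin formula, its density on $[\tau,s]$ relative to the driftless law is proportional to $e^I$, where
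$$
I=\int_\tau^s\frac{Z_u}{N\theta R_u^2}\,dM_u^i .
$$
Negating the path negates $M_s^i$ and $I$. It preserves the driftless law and the event of no reset in $(\tau,s]$. Given the path up to sign, the two signs therefore have odds $e^I:e^{-I}$. Summing over $n$, for $\Xi=Z_s$ or $\Xi=Y_s^{i'}$,
$$
E[\Xi\,Y_s^i;\mathcal E]=E[\Xi\,Y_s^i\tanh I;\mathcal E], \tag{13}
$$
where $\tau$ now denotes the last reset up to time $s$.

*Step 3: linearization.* Put $\tilde I=\epsilon XY^i/\sqrt N$. Regard $I$ as a function of its upper limit. Both processes vanish at $\tau$. After $\tau$,
$$
\sqrt N\,dI=\frac ZR\,dW^i+\frac{Z^2}{\sqrt NR^2}\,ds,\qquad\sqrt N\,d\tilde I=\lambda X\,dW^i+XG\,ds+\epsilon Y^idX+\epsilon\,d\langle X,Y^i\rangle .
$$
By Lemma 8, $\|Z/R-\lambda X\|_2=O^*(\epsilon)$. Thus $I-\tilde I_s=\Psi_s-\Psi_\tau$ for a continuous Itô process $\Psi$ on $[0,S]$. In $L^2$, its drift is $O^*(1)$ and its diffusion coefficients are $O^*(\epsilon)$. Doob's inequality on $J$ gives
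$$
\|(I-\tilde I_s)\mathbf 1_{\mathcal E}\|_2=O^*(\epsilon^{3/2}).
$$
Also $|\tanh I-\tilde I_s|\le|I-\tilde I_s|+\tilde I_s^2$. By (13), Step 1 and Hölder's inequality,
$$
E[\Xi Y_s^i]=E[\Xi Y_s^i\tilde I_s]+O^*(\epsilon^{3/2}).
$$
Both claims follow, because $\|e^{rs/2}Z-X\|_8=O^*(\epsilon)$. ∎

We can now evaluate (9). On $[0,\epsilon^{3/2}]$ use the bounds $c=O^*(\epsilon)$ and $q=O^*(\epsilon^2)$. Lemmas 9 and 10 then give $\int|c|\,ds=O^*(\epsilon^2)$ and
$$
\int e^{rs}c\,ds=\frac{\theta\epsilon^2S}6+O^*(\epsilon^{25/12}),\qquad\int e^{rs}q\,ds=\frac{\theta^2\epsilon^2S}6+O^*(\epsilon^{25/12}).
$$
Divide (9) by $H=e^{-rs}(1+O(K^2\epsilon))$ and integrate. Every threshold system on $[0,S]$ satisfying (10) obeys
$$
\log H_S=-\Lambda S+O^*(\epsilon^{25/12}). \tag{14}
$$

## IX. The High-Dimensional Limit

Because (14) holds for every threshold system, subsequential limits suffice and uniqueness is not needed.

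**Lemma 11.** *Let $d\to\infty$ along a sequence of initial states with $h_0=1$ and $D_0\le K\le\epsilon^{-1/4}$. Let $\mathcal A_d$ be events with probabilities bounded away from zero. Then there are a subsequence, outcomes in $\mathcal A_d$, and a threshold system on $[0,S]$ satisfying (10), such that $h_T^2\to H_S$ along these outcomes.*

*Proof.* **Step 1: choice of outcomes.** Put $U_t^i=m_0^i+\sum_{l<t}u_l^i$. Then $\hat z_t=z_0-\bar U_t$ and $|z_{t,j}|\le|z_{0,j}|+\max_{i,l}|U_{l,j}^i|$. Squaring the memory update and summing gives
$$
\sum_t(g_{t,j}^i)^2\le(m_{0,j}^i)^2+\sum_t\big(2m_{t,j}^iu_{t,j}^i+(u_{t,j}^i)^2\big).
$$
Split $u$ into drift and noise. By (4), Lemmas 5 and 6, and Doob's inequality, the quantity
$$
\frac1d\sum_{i,j}\Big[\max_{t\le T}|U_{t,j}^i|^4+\Big(\sum_{t<T}(g_{t,j}^i)^2\Big)^2\Big] \tag{15}
$$
has expectation bounded in $d$.

Realize each $\xi_t^i$ in (5) as the endpoint of a Brownian motion run during iteration $t$. Reveal $\chi_t^i$ at the start of that iteration and the rest of the batch at its end. The cumulative Gaussian terms are then orthogonal continuous martingales, indexed by $(i,j)$. Knight's theorem [16, Ch. V, §1] states that such martingales are, on an extended space, independent Brownian motions evaluated at their quadratic variations. Thus
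$$
U_{t,j}^i=m_{0,j}^i+\theta\Delta\sum_{l<t}z_{l,j}+w_j^i(V_t^i)+\sum_{l<t}e_{l,j}^i,\qquad V_t^i=N\theta^2\Delta\sum_{l<t}\frac{(\chi_l^i)^2}bR_l^2, \tag{16}
$$
with independent Brownian motions $w_j^i$. By Lemma 4 and Doob's inequality,
$$
\frac1d\sum_j\max_t\Big|\sum_{l<t}e_{l,j}^i\Big|^2\to0,\qquad\max_t\Big|V_t^i-N\theta^2\Delta\sum_{l<t}R_l^2\Big|\to0
$$
in probability.

Pass to a subsequence along which the empirical law of the initial coordinates converges. The limit satisfies (10), by Fatou's lemma and uniform integrability. By the law of large numbers, the empirical law of $(z_{0,j},(m_{0,j}^i)_i,(w_j^i)_i)$ converges in probability to the product of this limit with $N$ Wiener measures.

We can therefore choose outcomes in $\mathcal A_d$ along which all these convergences hold and (15) stays bounded. Fix them. From now on the only randomness is a uniformly chosen coordinate $j$.

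**Step 2: compactness.** Place state $t$ at time $tS/T$, and pass to further subsequences as needed. In a time interval of length $\delta$, at most a fraction $N\kappa\delta+o(1)$ of the coordinates of $z$ change. By (15) and the Cauchy–Schwarz inequality, $R_t^2$ is bounded and asymptotically equicontinuous. Hence it converges uniformly to a continuous function $R_s^2$, and $R_0>0$.

For worker $i$, consider the set of pairs $(s,y)$ in which $s$ is a transmission time and $y$ is at least the $k$th largest magnitude before that transmission. These sets converge in the Hausdorff metric on the compact space $[0,S]\times[0,\infty]$. The limit is closed and upward closed in $y$. So it equals $\{y\ge B_s^i\}$ for a lower semicontinuous function $B^i$.

Let $\tau_1^i,\tau_2^i,\ldots\in[0,S]\cup\{\infty\}$ be the times at which worker $i$ sends coordinate $j$. By (16), the interpolated paths $U_{\cdot,j}^i$ are tight. By Skorokhod's representation theorem, we may assume that the initial values, Brownian paths, paths $U^i$ and times $\tau_n^i$ all converge almost surely. Use the same symbols for the limits, and call the limiting times resets.

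Exactly $k$ coordinates are sent per iteration, so Fatou's lemma gives:

(a) The expected number of resets of worker $i$ in a Borel set $J$ is at most $\kappa|J|$.

In particular, resets are finite in number and avoid any fixed null set. Let $M_s^i$ be $U_s^i$ minus its value at the last reset, with nothing subtracted before the first reset. Let $Z=Z_0-\bar U+\bar M$. By (16) and a deterministic time change, (T1) holds, with $W^1,\dots,W^N$ independent Brownian motions that are independent of the initial values. By (15), $EZ_s^2=R_s^2$ and $h_T^2\to H_S$. The definition of $top_k$ passes to the limit as:

(b) At each reset of worker $i$, the amount sent has magnitude at least $B^i$. At all other positive times, $|M^i|\le B^i$.

**Step 3: resets are hitting times.** Work on an interval $[0,S']$ on which $R>0$.

First, $B^i$ has finitely many zeros. Indeed, suppose it vanishes at $s>0$ and at $s+\delta$. By (a) and (b), $U_{s+\delta}^i=U_s^i$ with probability at least $1-\kappa\delta$. This increment is the sum of a Gaussian variable with variance of order $\delta$ and a term that is $O(\delta)$ in $L^2$. That is impossible for small $\delta$, uniformly in $s$. Resets therefore avoid the zeros, and by (b) the reset times of each worker are strictly increasing.

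They also avoid the times at which $B_s^i<\liminf_{u\uparrow s}B_u^i$ for some $i$. These times form a countable set, as they do for any function. By (b), we then have $|M_{s-}^i|=B_s^i$ at each reset of worker $i$.

Now induct over the reset times of all workers, starting from $\varsigma=0$. Suppose $\varsigma$ is a stopping time and the history through $\varsigma$ is determined by the initial values and the Brownian paths up to $\varsigma$. Continue each $M^i$ past $\varsigma$ by (T1) without any resets. Let $\tau^i$ be the first later time at which $|M^i|\ge B^i$, and define $\tilde\tau^i$ in the same way with strict inequality.

Take an interval $[s_1,s_2]$ with $s_1>\varsigma$ whose endpoints are rational or equal to $S'$. Given the past at $\varsigma$ and the increments after $s_1$, the variable $M_{s_1}^i$ is a nondegenerate Gaussian. So $\max_{[s_1,s_2]}(\pm M^i-B^i)\ne0$ almost surely. It follows that $\tau^i=\tilde\tau^i$.

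By (b), the next reset time lies between $\min_i\tau^i$ and $\min_i\tilde\tau^i$. It therefore equals $\min_i\tau^i$, and any worker that resets then attains this minimum. The $\tau^i$ are conditionally independent. They have no atoms outside the countable set above, since $\tau^i=s$ would force $|M_s^i|=B_s^i$. So exactly one worker attains a finite minimum. This completes the induction, and proves adaptedness and (T2).

**Step 4: no resets are lost.** Let $J$ be a closed interval without zeros of $B^i$. For large $d$, every entry sent by worker $i$ during $J$ has magnitude at least a fixed positive constant. By (15), the number of times that coordinate $j$ is sent during $J$ is bounded in $L^2$. Its expectation therefore converges, and the limit is $\kappa|J|$. With (a), this proves (T3).

We have obtained a threshold system on $[0,S']$, and Lemma 8 gives $R\ge1/C$ there. Since $R$ is continuous, it has no zero in $[0,S]$, and we may take $S'=S$. ∎

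### Proof of Lemma 7

By homogeneity, take $h_0=1$. Let $\mathsf e=CK^{C_0}\epsilon^{25/12}$ be the error bound in (14). Its derivation used moments of order at most $8$, so $C_0$ does not depend on $p$. By Lemma 11,
$$
\sup_{Q_0\le K}\ \Pr\big(|\log h_T^2+\Lambda S|>2\mathsf e\big)\to0\qquad(d\to\infty),
$$
since otherwise some threshold system would violate (14). By (7), $\log h_T^2$ is bounded in $L^2$ uniformly over these states. Hence $|E\log h_T^2+\Lambda S|\le3\mathsf e$ for all sufficiently large $d$. ∎
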